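\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Limits of Two-switch Time-optimal Velocity Tracking for Differential Drive Robots with an Offset Center of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A torque-limited differential drive robot whose center of mass lies on the axle can reach any constant velocity in minimum time with a bang-bang control that switches at most twice. In this paper, we ask how much of this structure remains when the center of mass is ahead of or behind the axle, for a robot that rolls without slip or losses. For every nonzero offset, there are states arbitrarily near the target whose only time-optimal control is singular. For long turns, with fixed end velocities and the heading change $\Theta$ counted as a real number, the number of switches stays bounded if and only if $J_r\le\sqrt2\,mb^2$. Here $m$, $J_r$ and $2b$ are the effective mass, the effective rotational inertia and the distance between the wheels. Above this threshold, every time-optimal control has at least $4\log_2\log\Theta-O(1)$ switches. If the robot starts in a particular steady spin, the number is linear in $\Theta$, with an explicit slope. From any other initial velocity, the lower bound is exact up to an additive constant for all $\Theta$ outside a set of finite measure.
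\end{abstract}
\end{frontmatter}

\section{Introduction}
Minimum-time motions of a wheeled robot are easy to compute when they consist of a few phases of constant torque. For this reason, much of the work on the torque-limited differential drive concerns the number of switches. For motion between two poses, optimal controls are bang-bang~\cite{RP}, and four switches are not always enough~\cite{RF}. Ruiz~\cite{Ruiz} recently proved that rest-to-rest optima switch finitely often, and that some need at least six switches. For the problem of reaching a desired constant velocity, Poonawala and Spong~\cite{PS} gave a complete synthesis. They showed that singular controls can be dispensed with and that two switches suffice.

These results assume that the torques alone determine the wheel accelerations, as they do when the center of mass is at the midpoint of the axle. A robot that leans on a caster has its center of mass off the axle, and its dynamics contain centrifugal and Coriolis terms~\cite{Sarkar}. Singular extremals of such mechanical systems are studied in~\cite{CLS}. Switch counts are known for several oscillatory systems. They grow linearly with the horizon for undamped linear systems~\cite{DOM}, are uniformly bounded for the pendulum~\cite{Ovs}, and follow a logarithmic law for a pendulum of variable length~\cite{VLP}. We know of no such count for a robot with an offset.

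The contribution of this paper is to show where the two conclusions of~\cite{PS} stop holding. With any nonzero offset, singular controls are necessary (Theorem~\ref{thm:singular}). Even if a singular phase is counted as one phase, the number of switches in a long turn is unbounded exactly when $J_r>\sqrt2\,mb^2$. We prove a lower bound of $4\log_2\log\Theta-O(1)$ and a linear upper bound, and show that both are attained (Theorem~\ref{thm:main}). The second theorem treats the heading as a real number, as~\cite{PS} does. The first also holds modulo a full turn.

A long optimal turn stays near a steady spin, which is an instance of the turnpike property~\cite{TZ}. Deviations from this spin oscillate without damping and are removed by short pulses, as in minimum-fuel control of an oscillator~\cite{AK}. Above the threshold, each pulse roughly squares the deviation. This is the origin of the double logarithm.

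\section{Preliminaries}
This section introduces the model, reduces it to one parameter, and records the necessary conditions.

\subsection{Differential Drive Robot}
Let $v$ be the forward speed of the midpoint of the axle, $\theta$ the heading and $\omega$ the angular velocity. The wheels have radius $r_w$ and are $2b$ apart. The right and left torques satisfy $|u_1|,|u_2|\le u_m$. The chassis has mass $m_c$, centered at distance $d$ ahead of the midpoint. Rolling without slip or losses gives~\cite{Sarkar}
\[
m\dot v=m_cd\,\omega^2+\frac{u_1+u_2}{r_w},\qquad
J_r\dot\omega=-m_cd\,v\omega+\frac{b(u_1-u_2)}{r_w},
\]
where $m$ is the effective mass and $J_r$ is the effective inertia about the midpoint. Up to units, $d=0$ is the model of~\cite{PS}. We assume $d\ne0$. The substitution $(v,u_1,u_2)\mapsto(-v,-u_2,-u_1)$ changes the sign of $d$, so we take $d>0$.

Put $\alpha=2bu_m/(J_rr_w)$, $\beta=2u_m/(mr_w)$ and $\omega_*=\sqrt{m\beta/(m_cd)}$. Measure $t,v,\theta,\omega$ in units of $\omega_*/\alpha$, $\beta\omega_*/\alpha$, $\omega_*^2/\alpha$, $\omega_*$ respectively, and let $a_i=(1+u_i/u_m)/2\in[0,1]$. The state $q=(v,\theta,\omega)$ then obeys
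\begin{equation}\label{eq:sys}
\dot v=\omega^2-1+a_1+a_2,\qquad \dot\theta=\omega,\qquad
\dot\omega=-\rho v\omega+a_1-a_2,\qquad \rho=\frac{J_r}{mb^2}.
\end{equation}
The offset now appears only in the units. Following~\cite{PS}, an interval on which $a_1=a_2=0$ is called a $\beta^-$ phase. It admits the solution $(v,\omega)\equiv(0,1)$, in which full reverse torque balances the centrifugal force. We call this solution the \emph{steady spin}.

\subsection{Time-optimal Control}
By the Pontryagin Maximum Principle, a time-optimal trajectory has a nonzero adjoint $\psi$ such that $h=\psi^T\dot q$ is a nonnegative constant and
\begin{equation}\label{eq:adj}
\dot\psi_1=\rho\omega\psi_3,\qquad\dot\psi_2=0,\qquad
\dot\psi_3=-2\omega\psi_1-\psi_2+\rho v\psi_3 .
\end{equation}
The switching functions are $\sigma_1=\psi_1+\psi_3$ and $\sigma_2=\psi_1-\psi_3$. They have Lipschitz derivatives. We have $a_i=1$ where $\sigma_i>0$ and $a_i=0$ where $\sigma_i<0$. All statements about controls hold almost everywhere.

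We often use \emph{time reversal}: reverse time, change the signs of $v$, $\theta$ and $\psi_3$, and exchange the motors. This preserves \eqref{eq:sys}, \eqref{eq:adj} and optimality.

\section{Problem Statement}
We must steer $q_0=(v_0,-\Theta,\omega_0)$ to $q_d=(v_d,0,0)$ in the least time $T$. By left-right symmetry, large negative $\Theta$ need not be considered separately.

At each time a motor is in one of three modes: $a_i=0$, $a_i=1$, or $0<a_i<1$. Its number of switches is the least number of points that divide $[0,T]$ into intervals of constant mode. Let $N$ be the sum of these numbers over both motors. When $d=0$, some time-optimal control avoids the third mode and has $N\le2$~\cite{PS}. For $d\neq0$ we ask:
\begin{enumerate}
\item Can the third mode still be avoided?
\item If it is allowed, how large must $N$ be?
\end{enumerate}

\section{Singular Torque Control}
The first question has a negative answer, even for very small changes of velocity.

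\begin{thm}\label{thm:singular}
Fix $\rho>0$ and $v_d\in\R$. There is $c>0$ such that, for every sufficiently small $T>0$, some state $q_0=q_d+O(T)$ has the following properties. The minimum time from $q_0$ to $q_d$ is $T$. The time-optimal control is unique, and $0<a_1<1$ throughout. Every bang-bang control with $n$ switches takes time at least $T+cT^3/(n+1)^2$. The same holds if the heading is prescribed modulo a full turn.
\end{thm}
\begin{pf}
We eliminate $a_1$ by a change of variables of Goh's type~\cite{Goh}. With $\chi=e^{-\rho\theta/2}$ and $\gamma=\rho/(2\sqrt{1+\rho})$, system \eqref{eq:sys} gives
\begin{equation}\label{eq:action}
\frac{d}{dt}\big[\chi^2(v-\omega)\big]=\gamma^{-2}\dot\chi^2-\chi^2+2a_2\chi^2 .
\end{equation}
Define a trajectory on $[-T,0]$ by $\chi=\cos\gamma t$, $a_2=0$, $a_1=\dot\omega+\rho v\omega$ and $v(0)=v_d$. Then $\omega=(2\gamma/\rho)\tan\gamma t$ and $a_1=\bar a+O(T)$, where $\bar a=\rho/(2+2\rho)\in(0,\frac12)$. This trajectory is admissible and ends at $q_d$. Let $q_0$ be its initial state.

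Consider any trajectory from $q_0$ to $q_d$ of duration $T'\le2T$. Its heading changes by $O(T^2)$, so a full turn is impossible. Write $\chi=\bar\chi+\phi$, where $\ddot{\bar\chi}=-\gamma^2\bar\chi$ and $\phi$ vanishes at both ends. With $\chi_0=\cos\gamma T$, the integral of $\gamma^{-2}\dot{\bar\chi}^2-\bar\chi^2$ and its derivative are
\[
S(T')=\frac{(1+\chi_0^2)\cos\gamma T'-2\chi_0}{\gamma\sin\gamma T'},\qquad
S'(T')=-1-\frac{(\chi_0-\cos\gamma T')^2}{\sin^2\gamma T'} .
\]
The integral of \eqref{eq:action} depends only on $q_0$ and $q_d$, so it equals $S(T)$. The cross terms in $\bar\chi$ and $\phi$ integrate to zero. For small $T$, Wirtinger's inequality gives
\begin{equation}\label{eq:wirt}
S(T)\ge S(T')+\frac1{2\gamma^2}\int\dot\phi^2+2\int a_2\chi^2 .
\end{equation}
Hence $T'\ge T$. Equality forces $\phi=0$ and $a_2=0$, which determines the control.

Now let the control be bang-bang with $n$ switches. We may assume $T'\in[T,2T]$. Then
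$\ddot\phi=-\frac\rho2(a_1-a_2-\bar a)+O(T)$ with $a_1-a_2\in\{0,\pm1\}$. On each phase, $\ddot\phi$ has constant sign and is bounded away from zero. A phase of length $l$ therefore contributes at least a constant times $l^3$ to $\int\dot\phi^2$, and the sum of the $l^3$ is at least $T^3/(n+1)^2$. Since $|S'|\le2$ on $[T,2T]$, the claim follows from \eqref{eq:wirt}.
\end{pf}

\section{Torque Control for Long Turns}
We now fix $(v_0,\omega_0)$ and $v_d$, and let $\Theta\to\infty$. The letters $c,C$ denote positive constants that depend only on $\rho$. The same holds for the constants in local estimates such as $O(r)$ or $O(\sqrt\eps)$. Bounds such as $O(1)$ or $O(\Theta^{-1/2})$ may depend on all fixed data, but not on $\Theta$ or on the choice of optimal control.

\subsection{The steady spin}
Put $w=\omega-1$ and $\ell=w^2+a_1+a_2$. By \eqref{eq:sys}, $\ell=\dot v+2-2\omega$. Thus the \emph{cost} of a time interval $I$ satisfies
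\begin{equation}\label{eq:cost}
\J(I):=\int_I\ell\,dt=\Delta v+2(\Delta t-\Delta\theta).
\end{equation}
Between given states, minimizing time is the same as minimizing cost.

\begin{prop}\label{prop:exist}
For large $\Theta$, time-optimal controls exist. They satisfy $T=\Theta+O(1)$ and $\J([0,T])=O(1)$.
\end{prop}
\begin{pf}
The quadratic terms in \eqref{eq:sys} conserve $E=(\rho v^2+\omega^2)^{1/2}$, so $|\dot E|\le C$. The feedback $(a_1+a_2-1,\,a_1-a_2)=-c(v,\omega)/E$ brings the robot to rest in finite time. By time reversal, any $(v,\omega)$ can be reached from rest. We can therefore go to the steady spin, stay there as long as needed, and go on to $(v_d,0)$, in total time $\Theta+O(1)$. The velocity sets are compact and convex, so Filippov's theorem gives an optimal control. Both estimates follow from \eqref{eq:cost} and $\ell\ge0$.
\end{pf}

Let $\nu=\sqrt{2\rho}$, $\Pi=2\pi/\nu$ and $\kappa=\sqrt{\rho+2}$. Define
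\[
Z=\frac{\sqrt\rho\,v+\ii\sqrt2\,w}{\kappa},\qquad r=|Z|,\qquad
e_1=\frac{\sqrt\rho+\ii\sqrt2}{\kappa},\qquad e_2=\bar e_1 .
\]
Then $|e_i|=1$, the steady spin is $Z=0$, and
\begin{equation}\label{eq:Z}
\dot Z=-\ii\nu Z+\kappa^{-1}w\big(\sqrt\rho\,w-\ii\sqrt2\,\rho v\big)+a_1e_1+a_2e_2 .
\end{equation}
We write $\langle\cdot,\cdot\rangle$ for the real inner product on $\mathbb C$.

\begin{lem}\label{lem:state}
The trajectories of \eqref{eq:sys} have the following properties.
\begin{enumerate}
\item[(i)] $|\dot r|\le\ell$.
\item[(ii)] If $I$ has length $\Pi$ and $r\le R$ on $I$, then $\max_Ir^2\le C_R\J(I)$, where $C_R$ depends only on $\rho$ and $R$.
\item[(iii)] On a $\beta^-$ phase where $\min r$ is small enough, $\max r\le C\min r$.
\item[(iv)] Let $|Z_a|,|Z_b|\le\eta$ with $\eta$ small enough, and let $\Lambda\ge\Pi$. Some trajectory from $Z_a$ to $Z_b$ advances the heading by exactly $\Lambda$ and costs at most $|Z_b-e^{-\ii\nu\Lambda}Z_a|+C\eta^2\Lambda$.
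\end{enumerate}
\end{lem}
\begin{pf}
(i) We have $r\dot r=-\rho vw^2/\kappa^2+\sum a_i\langle Z,e_i\rangle$ and $\rho|v|\le\kappa^2r$.

(ii) By Cauchy--Schwarz, $\int_I(|w|+a_1+a_2)\le C\sqrt{\J(I)}$. So, for $t,t'\in I$, $Z(t')$ differs from $e^{-\ii\nu(t'-t)}Z(t)$ by at most $C(1+R)\sqrt{\J(I)}$. Compare the $L^2(I)$ norms of the imaginary parts.

(iii) The function $\rho v^2+\omega^2-1-2\log\omega=\kappa^2r^2+O(r^3)$ is constant on the phase.

(iv) Use $\theta$ as the independent variable, and first let $\Lambda=\Pi$. For complex $\Delta$ with $|\Delta|\le3\eta$, let $A$ be the short arc of $\R/\Pi\mathbb Z$ with $\int_Ae^{\ii\nu\theta}e_1\,d\theta=\Delta$. Its length is $|\Delta|+O(\eta^3)$. Take $a_1=1_A$ and $a_2=0$. Then $r=O(\eta)$, the cost is $|\Delta|+O(\eta^2)$, and the endpoint is $Z_a+\Delta+F(\Delta)$, where $F=O(\eta^2)$ is continuous. By Brouwer's theorem, $\Delta\mapsto Z_b-Z_a-F(\Delta)$ has a fixed point, which gives the trajectory. For $\Lambda>\Pi$, begin with a $\beta^-$ phase through the angle $\Lambda-\Pi$. By (iii), it has $r=O(\eta)$, costs $O(\eta^2\Lambda)$ and ends at $e^{-\ii\nu\Lambda}Z_a+O(\eta^2\Lambda)$.
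\end{pf}

For the adjoint, put $x=\psi_1+\psi_2/2$, $y=\psi_3$ and $P=\kappa(x/\sqrt\rho+\ii y/\sqrt2)$. Then
\begin{equation}\label{eq:xy}
\dot x=\rho\omega y,\qquad\dot y=-2\omega x+\rho vy+\psi_2w,\qquad
\sigma_i=\langle P,e_i\rangle-\psi_2/2 .
\end{equation}
In particular, $\dot P=-\ii\nu P+O\big(r(|P|+|\psi_2|)\big)$.

We use two parameters that depend only on $\rho$. First $K\ge1$ is chosen large, and then $\eps>0$ is chosen small. The constants $c,C$ depend on neither.

\begin{lem}\label{lem:window}
Let $\Theta$ be large. On a time-optimal trajectory, let $t_-$ and $t_+$ be the first and last times at which $r\le\eps/5$, and let $W=[t_-,t_+]$. Then $t_-=O(1)$, $T-t_+=O(1)$, $\J(W)\le\eps$, and $r\le\eps$ on $W$. The adjoint can be scaled so that $\psi_2=2$. Then $|P|\le1+C\eps$ on $W$, $h>0$, and $v,\omega,\psi$ are $O(1)$ on $[0,T]$.
\end{lem}
\begin{pf}
Proposition~\ref{prop:exist} and Lemma~\ref{lem:state}(i) give $r=O(1)$. By Lemma~\ref{lem:state}(ii), each interval of length $\Pi$ on which $r>\eps/5$ has cost bounded away from zero. So $t_\pm$ exist and satisfy the stated bounds, and the heading advances by $\Theta-O(1)$ on $W$. By Lemma~\ref{lem:state}(iv), we could replace this piece by one that goes to $Z=0$, waits, and leaves, at cost at most $2\eps/5+C\eps^2$. Hence $\J(W)\le4\eps/5$, and $r\le\eps$ on $W$.

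Let $t\in W$ and $L=|P(t)|+|\psi_2|>0$. On an interval of length $\Pi$ in $W$ that contains $t$, we have $P(t')=e^{-\ii\nu(t'-t)}P(t)+O(\eps L)$. At some time in this interval the main term equals $|P(t)|e_1$. Since $\int_Wa_1\le\eps$, we have $\sigma_1\le0$ somewhere within $2\eps$ of that time. Therefore $|P(t)|\le\psi_2/2+C\eps L$. This forces $\psi_2>0$ and gives the bound on $P$. It follows that $h=2+O(\eps)$. Outside $W$, the adjoint solves a linear equation with bounded coefficients for a bounded time.
\end{pf}

From now on $\psi_2=2$. By Lemma~\ref{lem:local} in the appendix, there are $O(1)$ switches in any interval of bounded length. It remains to study $W$. The arguments below use the terminal condition $\omega=0$ only through $r(T)>0$, so they also apply after time reversal.

\subsection{Classification of pulses}
A \emph{pulse} of motor $i$ is a maximal subinterval of $W$, of positive length, on which $\sigma_i\ge0$. It is \emph{complete} if both endpoints are interior to $W$. A \emph{passage} of motor $i$ is a time at which $P$ is a positive multiple of $e_i$. Let $D=|P|^2-1$. From \eqref{eq:xy},
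\begin{equation}\label{eq:D}
|P-e_i|^2=D-2\sigma_i,\qquad \dot D=\kappa^2y(\rho vy+2w).
\end{equation}
If $\sigma_i(t)\ge0$, it follows that for $t'\in W$ with $|t'-t|\le3\Pi$,
\begin{equation}\label{eq:rot}
P(t')=e^{-\ii\nu(t'-t)}e_i+O(\sqrt\eps),\qquad \frac{d}{dt'}\arg P=-\nu+O(r).
\end{equation}
Where $\sigma_i=0$, we have $P=e_i(1\pm\ii\sqrt D)$, and so
\begin{equation}\label{eq:slope}
|\dot\sigma_i|=\nu\sqrt D+O(r).
\end{equation}
The threshold $\sqrt2$ enters through the next lemma.

\begin{lem}\label{lem:pulse}
Pulses have length $O(\sqrt\eps)$ and positive cost, and are at least $c$ apart. The rest of $W$ consists of $\beta^-$ phases. Moreover:
\begin{enumerate}
\item[(i)] Let $\rho>\sqrt2$, and consider a pulse of motor $i$ with length $\tau$. Then $a_i=1$ on it, and $\tau\le C(\sqrt D+r)$ at each endpoint interior to $W$. If the pulse is complete, then also $\sqrt D\le C(\tau+r)$ at both endpoints.
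\item[(ii)] Let $\rho\le\sqrt2$. Then $D\le Cr^2$ at the end of every complete pulse of motor $1$.
\end{enumerate}
\end{lem}
\begin{pf}
Near $(Z,P)=(0,e_i)$, the other control is zero, and $\ddot\sigma_i$ is polynomial in $(v,\omega,x,y)$ and affine in $a_i$. At that point it equals $-\nu^2$ if $a_i=0$. The solution through $(0,e_1)$ with $(a_1,a_2)=(1,0)$ has $v=t+t^2+O(t^3)$, $\omega=1+t-\frac\rho2t^2+O(t^3)$ and
\begin{align*}
\tfrac{\rho+2}2\,\psi_1&=-1+\rho t+\tfrac{\rho(1-\rho)}2t^2+\tfrac{\rho(1-2\rho)}3t^3+O(t^4),\\
\tfrac{\rho+2}2\,\psi_3&=1-\rho t+\tfrac{2-\rho}2t^2-\rho t^3+O(t^4).
\end{align*}
Adding these gives
\begin{equation}\label{eq:taylor}
(\rho+2)\sigma_1=(2-\rho^2)t^2-\tfrac43\rho(\rho+1)t^3+O(t^4).
\end{equation}
By time reversal, motor $2$ has the same quadratic term.

By \eqref{eq:rot}, two points of $\{\sigma_1\ge0\}\cup\{\sigma_2\ge0\}$ that are less than $c$ apart belong to the same motor $i$ and are $O(\sqrt\eps)$ apart. Between them, $\sigma_i$ is strictly concave wherever it is negative, so it cannot be negative. This proves the claims on length, separation and $\beta^-$ phases. A pulse of zero cost would have both $\sigma_i\equiv0$ and $\ddot\sigma_i<0$, which is impossible.

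\noindent\emph{Case 1:} $\rho>\sqrt2$. On a pulse, $-C\le\ddot\sigma_i\le-c$ for every value of $a_i$. Thus $\sigma_i>0$ inside the pulse, and $|\dot\sigma_i|\ge c\tau$ at an endpoint where $\sigma_i=0$. On a complete pulse, $|\dot\sigma_i|\le C\tau$. Now (i) follows from \eqref{eq:slope}.

\noindent\emph{Case 2:} $\rho<\sqrt2$. Let $g$ be the polynomial that gives $\ddot\sigma_1$ when $(a_1,a_2)=(1,0)$. Almost everywhere on a pulse of motor $1$, either $a_1=1$ and $\ddot\sigma_1=g$, or $\sigma_1=\ddot\sigma_1=0$. Since $g>0$, the function $\sigma_1$ is convex, and it vanishes identically on a complete pulse. Apply \eqref{eq:slope}.

\noindent\emph{Case 3:} $\rho=\sqrt2$. The same alternative holds, but now $g=O(r+|P-e_1|)$. Hence $a_1=1-O(\sqrt\eps)$ on the pulse. The cubic coefficient in \eqref{eq:taylor} is negative, so $g$ decreases along the pulse. On a complete pulse $[t,s]$ we obtain $\ddot\sigma_1\ge-|g(s)|$. Since $\dot\sigma_1(t)\ge0\ge\dot\sigma_1(s)$,
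\[
|\dot\sigma_1(s)|\le C\sqrt\eps\,\big(r(s)+\sqrt{D(s)}\big),
\]
and \eqref{eq:slope} gives (ii).
\end{pf}

To order the pulses, we introduce $M=xv+\frac12y(\omega^2-1)=\langle P,Z\rangle+O(r^2)$. Direct differentiation yields
\[
\dot M=w^2\big[(1+\omega)(1-x)-\tfrac12\rho vy\big]+a_1(x+\omega y)+a_2(x-\omega y).
\]
On $W$ we have $|x|\le\sqrt\rho\,|P|/\kappa\le1-c$. Also, $x+y\ge1$ where $a_1>0$, and $x-y\ge1$ where $a_2>0$. Put $M_\pm=M\pm Kr^2$. Since $K\eps$ is small, Lemma~\ref{lem:state}(i) gives
\begin{equation}\label{eq:mono}
\dot M\ge c\ell,\qquad\dot M_\pm\ge c\ell,\qquad|M_\pm|\le Cr\qquad\text{on }W.
\end{equation}
Call a pulse \emph{incoming} if $M_+<0$ at its start, and \emph{outgoing} if $M_->0$ at its end. Let $n_{\rm in}$ and $n_{\rm out}$ be the numbers of such pulses. Every pulse before an incoming pulse is incoming, and none after an outgoing pulse is. Time reversal changes the sign of $M$ and exchanges the two classes.

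\begin{lem}\label{lem:central}
The total number of pulses is $n_{\rm in}+n_{\rm out}+O(1)$.
\end{lem}
\begin{pf}
At most one pulse is in both classes. Those in neither class lie in the interval $I=\{M_-\le0\le M_+\}$. Let $r_I=\min_Ir$. By \eqref{eq:mono} and Lemma~\ref{lem:state}(i),
\[
c\J(I)\le2K\max_Ir^2\le4K\big(r_I^2+\J(I)^2\big).
\]
Since $\J(I)\le\eps$, this gives $\J(I)\le CKr_I^2$. If $r_I=0$, then $I$ has zero cost and contains no pulse. Otherwise we use $\J(I)\ge c\lfloor|I|/\Pi\rfloor r_I^2$, from Lemma~\ref{lem:state}(ii), to obtain $|I|\le CK$.
\end{pf}

The main step is to show that incoming pulses cannot skip a passage.

\begin{lem}\label{lem:key}
Let an incoming pulse start at $t\ge t_-+2\Pi$, and let $t'$ be the last passage of the other motor before $t$. Then the preceding pulse belongs to that motor and ends at a time $s=t'+O(\sqrt\eps)$ in $[t-\Pi,t-c]$. Furthermore,
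\begin{equation}\label{eq:key}
D(s)\ge c|M(t)|.
\end{equation}
\end{lem}
\begin{pf}
Let the pulse belong to motor $i$, and let $j$ be the other motor. By \eqref{eq:rot}, $c\le t-t'\le\Pi$. Let $s\ge t'$ be the least time such that $(s,t)$ meets no pulse. Either $s$ is the end of a pulse of motor $j$ and $s=t'+O(\sqrt\eps)$, or else $s=t'$ and $\sigma_j(s)\le0$. In the second case $D(s)\le0$, so it is enough to prove \eqref{eq:key} in both cases.

In both cases $|P(s)-e_j|^2\le|D(s)|$, while $|P(t)-e_i|^2=D(t)$. The vectors $e_1$ and $e_2$ have the same real part, so
\begin{equation}\label{eq:dx}
|x(t)-x(s)|\le\sqrt{|D(s)|}+\sqrt{D(t)} .
\end{equation}
Put $\bar r=r(t)$ and $\zeta=\zeta_1+\ii\zeta_2=Z(t)/P(t)=O(\bar r)$. On the $\beta^-$ phase $[s,t]$, equations \eqref{eq:Z} and \eqref{eq:xy} give $Z=\zeta P+O(\bar r^2)$. That is,
\[
v=\kappa^2\Big(\frac{\zeta_1x}\rho-\frac{\zeta_2y}\nu\Big)+O(\bar r^2),\qquad
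w=\kappa^2\Big(\frac{\zeta_1y}2+\frac{\zeta_2x}\nu\Big)+O(\bar r^2).
\]
Substituting in \eqref{eq:D}, we obtain
\[
\dot D=\kappa^4\zeta_1y^2(1+x)+\kappa^4\nu^{-1}\zeta_2\,y(2x-\rho y^2)+O(\bar r^2).
\]
For the first term, $\zeta_1|P(t)|^2=-|M(t)|+O(\bar r^2)$, and $\int_s^ty^2(1+x)\ge c$ by \eqref{eq:rot}. For the second, $y=\dot x/\rho+O(\bar r)$, and $2x^2+\rho y^2$ is constant up to $O(\bar r)$. So $y(2x-\rho y^2)$ is, up to $O(\bar r)$, the time derivative of a polynomial in $x$ with bounded coefficients. Using \eqref{eq:dx},
\begin{align*}
D(t)-D(s)&\le-c|M(t)|+C\bar r\,|x(t)-x(s)|+C\bar r^2\\
&\le-c|M(t)|+\tfrac12|D(s)|+\tfrac12D(t)+C\bar r^2 .
\end{align*}
Now $D(t)\ge0$ and $|M(t)|>K\bar r^2$. For large $K$ we conclude that $D(s)+\frac12|D(s)|\ge\frac c2|M(t)|>0$. This proves \eqref{eq:key}.
\end{pf}

\subsection{Number of switches}
List the pulses in order as $[t_n,s_n]$, with lengths $\tau_n$.

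\begin{lem}\label{lem:count}
Let $\rho>\sqrt2$.
\begin{enumerate}
\item[(i)] For $n\le n_{\rm in}$ we have $t_n=\pi n/\nu+O(1)$. There is a constant $n_0$ such that $r(t_n)^2\le2^{-2^{n-n_0}}$ for $n_0\le n\le n_{\rm in}$.
\item[(ii)] If $r(0)>0$, then $n_{\rm in}\ge\log_2\log\Theta-O(1)$.
\end{enumerate}
\end{lem}
\begin{pf}
(i) Take $n_0$ larger than the number of pulses that can start before $t_-+2\Pi$. Let $n_0\le n<n_{\rm in}$. Lemmas~\ref{lem:key}, \ref{lem:pulse}(i) and~\ref{lem:state}(iii) give $|M(t_{n+1})|\le C\tau_n^2+Cr(t_{n+1})^2$. For large $K$, the last term can be absorbed on the left. By \eqref{eq:mono}, $c\tau_n\le M(t_{n+1})-M(t_n)\le|M(t_n)|$. Thus
\[
|M(t_{n+1})|\le C_1|M(t_n)|^2
\]
for a constant $C_1\ge1$. Since $C_1|M|\le\frac12$ on $W$, we get $|M(t_n)|\le2^{-2^{n-n_0}}$.

Up to the start of the last incoming pulse, $|M|$ is nonincreasing and $r^2\le|M|$. This gives the bound on $r(t_n)$. The gaps between these pulses are bounded, so it also gives $\int_{t_1}^{t_n}r=O(1)$. By Lemma~\ref{lem:key}, $t_1=O(1)$, and from index $n_0$ on there are exactly two incoming pulses per revolution of $P$. Integrating \eqref{eq:rot} gives the formula for $t_n$.

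(ii) Some interval $I\subset W$ of length $3\Pi$ has cost $O(1/\Theta)$. By Lemma~\ref{lem:state}(ii), $r=O(\Theta^{-1/2})$ on $I$. Let $t^*$ be the first time in $W$ at which $M_+\ge0$, or $\inf I$ if there is no such earlier time. By \eqref{eq:mono}, the cost of $[t^*,\inf I]$ is $O(\Theta^{-1/2})$. So both $r$ and the cost are $O(\Theta^{-1/2})$ on $[t^*,t^*+3\Pi]$.

Let $k$ pulses start before $t^*$. All of them are incoming. Since $r(t_-)=\min(r(0),\eps/5)$ is a fixed positive number, Lemma~\ref{lem:state}(iii) shows that $k\ge1$ and $r(t_1)\ge cr(t_-)$. It also shows that $r(s_k)=O(\Theta^{-1/2})$.

Let $n\le k$, and recall that $|\dot D|\le Cr$. If no pulse meets $(s_n,s_n+\Pi)$, this interval contains a passage at which $D\le0$. Then $D(s_n)\le Cr(s_n)$. Otherwise pulse $n+1$ is complete, and Lemma~\ref{lem:pulse}(i) gives $D(s_n)\le Cr(s_n)+C\tau_{n+1}^2$. Applying that lemma to pulse $n$, we obtain
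\[
\tau_n^2\le C\big(r(s_n)+\tau_{n+1}^2\big),
\]
where the last term is omitted in the first case. If it is present for $n=k$, then pulse $k+1$ lies in $[t^*,t^*+3\Pi]$, and $\tau_{k+1}=O(\Theta^{-1/2})$.

Put $\mu_n=r(t_n)+\tau_n$. We have $r(t_n)\le r(s_n)+2\tau_n$, and $r(s_n)\le Cr(t_{n+1})$ for $n<k$. Hence $\mu_k=O(\Theta^{-1/4})$, and $\mu_n^2\le C\mu_{n+1}$ for $n<k$. Iterating gives $(cr(t_-))^{2^{k-1}}=O(\Theta^{-1/4})$. Taking logarithms twice proves (ii).
\end{pf}

We can now answer the second question.

\begin{thm}\label{thm:main}
Fix $\rho>0$ and $v_0,\omega_0,v_d\in\R$. As $\Theta\to\infty$, every time-optimal control of \eqref{eq:sys} from $(v_0,-\Theta,\omega_0)$ to $(v_d,0,0)$, with $\theta\in\R$, satisfies the following.
\begin{enumerate}
\item[(a)] If $\rho\le\sqrt2$, then $N=O(1)$.
\item[(b)] If $\rho>\sqrt2$, then
\[
4\log_2\log\Theta-O(1)\le N\le\frac{2\sqrt{2\rho}}\pi\,\Theta+O(1).
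\]
\item[(c)] If $\rho>\sqrt2$ and $(v_0,\omega_0)=(0,1)$, then $N=\frac{2\sqrt{2\rho}}\pi\Theta+O(1)$.
\item[(d)] If $\rho>\sqrt2$ and $(v_0,\omega_0)\ne(0,1)$, then $N=4\log_2\log\Theta+O(1)$ for all $\Theta$ outside a set of finite Lebesgue measure.
\end{enumerate}
\end{thm}
\begin{pf}
(a) Suppose that an incoming pulse starts after $t_-+4\Pi$. Apply Lemma~\ref{lem:key} twice. One of the two preceding pulses is a complete pulse of motor $1$. By \eqref{eq:key} and Lemma~\ref{lem:state}(iii), it ends with $D>cKr^2$. For large $K$ this contradicts Lemma~\ref{lem:pulse}(ii). So $n_{\rm in}=O(1)$, and likewise $n_{\rm out}=O(1)$. Lemmas~\ref{lem:central} and~\ref{lem:local} give $N=O(1)$.

In the remaining parts, each complete pulse contributes exactly two switches. Hence
\begin{equation}\label{eq:N}
N=2(n_{\rm in}+n_{\rm out})+O(1).
\end{equation}

(c) Here $t_-=0$ and $M_-(0)=0$, so every pulse is outgoing by \eqref{eq:mono}. There is at least one pulse, because $r(t_+)>0$. On $[0,t_1]$ we have $Z=0$, and $P$ rotates uniformly with $\sigma_1\le0$. If $t_1\ge\Pi$, then $D(t_1)\le0$ and $r(t_1)=0$, which contradicts Lemma~\ref{lem:pulse}(i). So $t_1<\Pi$. The time reversal of Lemma~\ref{lem:count}(i) gives $T-s_1=\pi n_{\rm out}/\nu+O(1)$, and (c) follows.

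(b) The last incoming pulse starts before the first outgoing pulse ends. Lemma~\ref{lem:count}(i) and its reversal therefore give $\pi(n_{\rm in}+n_{\rm out})/\nu\le T+O(1)$, which is the upper bound. If $r(0)>0$, the lower bound follows from Lemma~\ref{lem:count}(ii) and its reversal. If $r(0)=0$, it follows from (c).

(d) Let $r_{\min}$ be the minimum of $r$ along an optimal trajectory. We have seen that $r_{\min}=O(\Theta^{-1/2})$. By Lemma~\ref{lem:count}(i), both $n_{\rm in}$ and $n_{\rm out}$ are at most $\log_2\log(1/r_{\min})+O(1)$. It therefore suffices to prove $r_{\min}\ge\Theta^{-10}/18$ outside a set of finite measure.

Let $\J^*(\Theta)$ be the optimal cost. Let $V$ be the infimum of the cost over trajectories from $(v_0,\omega_0)$ to $(v_d,0)$ that visit $Z=0$, with any heading change. Waiting at $Z=0$ costs nothing, and Lemma~\ref{lem:state}(iv) lets us insert a detour to $Z=0$ where $r=r_{\min}$. Thus, for large $\Theta$,
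\begin{equation}\label{eq:V}
V-3r_{\min}\le\J^*(\Theta)\le V+o(1).
\end{equation}

Let $X$ be a large power of $2$, and let $\eta=X^{-6}$. Take an optimal trajectory for an auxiliary angle so large that its cost is at most $V+\eta^2$ and its $r_{\min}$ is at most $\eta^2$. By Lemma~\ref{lem:count}(ii), we may also assume that it has more than $n_0+\log_2\log_2\eta^{-2}$ pulses in each class. By Lemma~\ref{lem:count}(i), the first and last times at which $r=\eta$ are then within $O(\log\log X)$ of the respective ends. Let $Z_a$ and $Z_b$ be the values of $Z$ at these times.

Delete the piece between these times. By Lemma~\ref{lem:state}(i), it costs at least $2(\eta-\eta^2)$. The two remaining pieces cost at most $V-2\eta+3\eta^2$, and their total heading change is some $\Theta_X=O(\log\log X)$. For $\Theta\in[X,2X]$, join them using Lemma~\ref{lem:state}(iv) with $\Lambda=\Theta-\Theta_X$. Let $\delta\in[0,\pi]$ be the angle between $-Z_b$ and $e^{-\ii\nu\Lambda}Z_a$. Then
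\[
\J^*(\Theta)\le V-2\eta+2\eta\cos(\delta/2)+CX\eta^2\le V-\eta\delta^2/5+CX^{-11}.
\]
If $\delta\ge X^{-2}$, the right side is at most $V-X^{-10}/6$. By \eqref{eq:V}, every optimal trajectory for this $\Theta$ has $r_{\min}\ge X^{-10}/18$. The set of $\Theta\in[X,2X]$ with $\delta<X^{-2}$ has measure $O(1/X)$, and these measures have a finite sum over the powers of $2$.
\end{pf}

\begin{rem}
Ordinary shapes exceed the threshold. A uniform square chassis with light wheels at the two ends of one edge has $d=b$ and $\rho=5/3$. In physical units, the slope in (c) is $4\sqrt2\,m_c|d|/\sqrt{mJ_r}$ switches per revolution, which is about $4.4$ for this robot.
\end{rem}

\section{Conclusion}
The bang-bang property of the synthesis in~\cite{PS} does not extend to any nonzero forward or backward offset of the center of mass. If singular phases are admitted, a bound on the switches in long turns between fixed velocities holds exactly when $J_r\le\sqrt2\,mb^2$. Above this value we have given lower and upper bounds that are both attained. These counts concern exact optimality, and most of the pulses are very short. We have not determined the largest number of switches when the heading is prescribed only modulo a full turn.

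\appendix
\section{Switches on bounded intervals}
The proof below combines a second variation of switching times, in the manner of Agrachev and Gamkrelidze~\cite{AG}, with a zero-counting argument of Sussmann~\cite{Suss}.

\begin{lem}\label{lem:local}
Let $\mathcal K\subset\R^4$ be compact. Suppose that a time-optimal trajectory of \eqref{eq:sys} has an adjoint with $\psi_2=2$ and $h>0$. On any interval of length at most one during which $(v,\omega,\psi_1,\psi_3)\in\mathcal K$, the number of switches is bounded in terms of $\rho$ and $\mathcal K$.
\end{lem}
\begin{pf}
By compactness, it suffices to treat one motor on a short interval $I$ during which the extremal stays near a given point of $\mathcal K$. Constants may depend on that point. Write $a$ for the control of this motor, $f=(1,0,\pm1)$ for its vector field, and $\sigma=\psi^Tf$. If $\sigma\ne0$ or $\dot\sigma\ne0$ at the point, there is at most one switch.

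Suppose that $\sigma=\dot\sigma=0$ there. Then $\psi_1\ne0$, since $\psi_1=\psi_3=0$ would give $|\dot\sigma|=2$. The other switching function equals $2\psi_1$ at the point, so the other control is constant on $I$. Differentiating twice gives
\[
\ddot\sigma=B(a-a^*),\qquad B=2(\pm\rho\psi_3-\psi_1).
\]
At the point, $B=-2(\rho+1)\psi_1\neq0$, and $a^*$ is a continuous function of the extremal nearby. Replacing $(a,\sigma,f)$ by $(1-a,-\sigma,-f)$ keeps $B$ and replaces $a^*$ by $1-a^*$. We may thus assume $a^*\ge\frac13$ on $I$.

\noindent\emph{Step 1: the set $\{\sigma<0\}$ has at most six components in $I$.}
On this set $\ddot\sigma=-Ba^*$. If $B>0$, concavity shows that no component has zeros at both ends. Let $B<0$, and suppose that five components do. By strict convexity, these zeros are simple. Let $[p_j,p_j']$, $j=1,\dots,4$, be the intervals between the five components, and let $l_j>0$ be their lengths. The control jumps from $0$ to $1$ at $p_j$, and from $1$ to $0$ at $p_j'$.

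Restrict the trajectory so that it starts in the first component and ends in the fifth. Its endpoint is a smooth function of these eight switching times and the final time. The derivatives with respect to $p_1$ and $p_1'$ are annihilated by the final adjoint. They are independent, because transporting $f$ from $p_1$ to $p_1'$ gives it a nonzero $\theta$ component. The derivative with respect to the final time pairs with the adjoint to give $h>0$. The endpoint map thus has rank three, and the adjoint is its Lagrange multiplier up to a positive factor. By optimality, the Hessian of $\psi^Tq$, with $\psi$ fixed at its final value, is nonpositive on the kernel of the differential.

Shift both $p_j$ and $p_j'$ by $\xi_j$, keeping the final time fixed. Since \eqref{eq:sys} is quadratic, the resulting differences satisfy exactly
\[
\frac d{dt}\psi^T\delta q=\sigma\,\delta a+\psi_1(\delta\omega)^2-\rho\psi_3\,\delta v\,\delta\omega .
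\]
The quadratic form on the right takes the value $-B/2$ at $f$. To first order, $\delta q=-\sum_j\xi_j1_{(p_j,p_j')}f+O(\sum_jl_j|\xi_j|)$. The quadratic part of $\psi^T\delta q$ at the final time is therefore
\[
\frac12\sum_j\xi_j^2\int_{p_j}^{p_j'}(\ddot\sigma-B)\,dt+O\Big(\big(\textstyle\sum_jl_j|\xi_j|\big)^2\Big).
\]
Here $\ddot\sigma-B=|B|(1-a+a^*)\ge|B|/3$, and the error is $O(|I|\sum_jl_j\xi_j^2)$. For short $I$, the form is positive definite on a space of dimension four. That space meets the kernel nontrivially, which is a contradiction.

\noindent\emph{Step 2: intervals on which $\sigma\ge0$.}
Let the polynomial $g_k$ be the $k$th derivative of $\sigma$ along the flow with $a=1$. Then $\ddot\sigma=g_2+B(a-1)$. Almost everywhere, either $a=1$, or $\sigma=\ddot\sigma=0$ and $a-1=-g_2/B$. Hence $\dot g_k=g_{k+1}+m_kg_2$ with bounded measurable $m_k$. By the Hilbert basis theorem, some $g_{n+1}$ is a polynomial combination of $g_2,\dots,g_n$. So $G=(g_2,\dots,g_n)$ solves a linear system whose matrix is bounded, with ones on the superdiagonal and zeros above it.

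On a short interval, the fundamental matrix is near the identity. It factors as $LU$, with $U$ unit upper triangular and $L$ lower triangular with positive diagonal. The components of $Y=L^{-1}G$ satisfy $\dot Y_k=(L_{k+1,k+1}/L_{kk})Y_{k+1}$, and the last one is constant. By Rolle's theorem, $g_2=L_{11}Y_1$ either vanishes identically or has at most $n-2$ zeros.

If $g_2\equiv0$, then $a\equiv1$. Otherwise, on each interval free of zeros of $g_2$, we have $\ddot\sigma\in\{0,g_2\}$, so $\sigma$ is convex or concave. Since $\sigma\ge0$, its zeros inside that interval form a connected set. On that set $a=a^*\in[\frac13,1)$ almost everywhere, and off it $a=1$. Each such interval contains at most two switches, which proves the lemma.
\end{pf}
\end{document}
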